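# Nonoverlapping Leaky-ReLU Networks: Polynomial-Time Learning with Unknown Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network is *nonoverlapping* if its graph is a tree. We study how to learn such a network from random examples when its hidden units are real-valued and the tree is unknown. We prove that, at every fixed depth, nonoverlapping leaky-ReLU networks can be learned in time polynomial in the dimension and the inverse accuracy. The weights, biases and fan-ins are arbitrary, and the labels may be noisy. The inputs need not be independent: they may follow any known Gaussian or strongly log-concave law with polynomial condition number.

The proof starts from the expansion of the higher derivatives of a tree network over the ways in which input-to-output paths coalesce. We construct a differential operator and a polynomial weight that cancel every coalescence pattern except one, and the surviving term has a fixed sign. Statistics of bounded order therefore reveal the deepest units, which can be peeled off. We also show that the restriction on depth is necessary. At depth $D$, statistical query algorithms need tolerance $n^{-\Omega(D)}$ or $2^{n^{\Omega(1)}}$ queries.

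## 1 Introduction

Under standard cryptographic assumptions, neural networks with two hidden layers cannot be learned efficiently, even on Gaussian inputs [DV21, CGKM22]. Guarantees for deep models therefore require structure. One of the oldest restrictions is to forbid overlap, so that each input and each unit feeds into a single unit of the next level. This gives read-once formulas in the Boolean setting. It also gives convolutional networks whose stride equals their patch size.

These networks have been studied in two ways. In the first, the architecture is unknown but the hidden units output bits [GMH92, HGM94, Sch94]. In the second, the units are real-valued but the architecture is given to the learner. There, the guarantees are limited to one hidden layer [BG17, DLT+18], or to shared and delocalized weights [OS21, Bru26]. This leaves the following question.

> Can deep nonoverlapping networks with real-valued units be learned from random examples in polynomial time, when the architecture is unknown and the weights are arbitrary?

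To our knowledge, this was open already for two hidden layers and standard Gaussian inputs. We answer it for the leaky ReLU, and more generally for strictly increasing piecewise-linear activations. The answer is yes at every fixed depth. For statistical query (SQ) algorithms, it is no when the depth is unbounded.

Our starting point is Bruna's analysis of the Multiscale Single-Index Model [Bru26]. In a tree, the derivative of the output with respect to one input is a product along a single path, its *spine*. A derivative of order $\ell$ is a sum over the ways in which $\ell$ spines coalesce, and each coalescence contributes a higher derivative of the activation at that unit. In [Bru26] the tree is known. The expansion is evaluated for delocalized weights, and the absence of cancellations among its higher-order terms is an assumption.

We use the expansion to *find* the tree. With arbitrary weights, cancellations are a real obstacle, because the nonlinearity of a unit can be masked by that of its ancestors. Our main technical step is an exact identity that removes the ancestors. It retains only the term in which all spines coalesce at one kink of one unit. That term is a nonzero multiple of a positive measure, so it cannot cancel.

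**Related Works.** Hancock, Golea and Marchand [HGM94] learn nonoverlapping threshold networks, including their architecture, with membership queries. From examples alone, [GMH92] handles restricted architectures with binary weights, and [Sch94] handles read-once AND/OR formulas under product laws.

For real-valued networks, tensor methods learn one hidden layer under non-degeneracy conditions [JSA15, ATV21]. The algorithm of [CKM21] allows any depth, but is exponential in the number of units. Polynomial regression [KOS08] learns any 1-Lipschitz function under the Gaussian law in time $n^{O(1/\varepsilon^2)}$, which is the general bound that we improve for our class. The works closest to ours are [OS21] and [Bru26]. They recover shared, delocalized weights on a known tree, up to an error that vanishes as the fan-in grows. A complementary result [RWL26] learns deep Boolean targets with a hierarchical Fourier spectrum.

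Several of our tools are classical. Detecting subfunctions through ratios of partial derivatives goes back to Leontief [Leo47], and is used heuristically with trained surrogates in [UTF+20]. Products of directional derivatives that annihilate ridge functions appear in [DS84]. Locating kinks is the basis of network extraction with queries [RK20, CJM20]. Our lower bound combines moment matching [DKS17] with the usual correlation argument [Szo09].

**Notation.** Norms $\|\cdot\|_p$ refer to the law of the input $x\in\mathbb R^n$. A single parameter $N\ge2$ bounds the size of the problem. We write $\mathrm{poly}$ for a positive quantity that is at most $N^{C}$, where $C$ depends only on the depth and on the number of kinks of the activations. For $a,b\in(0,1]$, we write $a\ll b$ if $a\le (b/N)^{C}$ for a sufficiently large constant $C$ of the same kind. The exponents hidden in $\mathrm{poly}$ never depend on those hidden in $\ll$. A chain of boundedly many relations $\ll$ that ends at $1/N$ can thus be satisfied by numbers of size $N^{-O(1)}$.

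## 2 Setup and Main Results

### 2.1 The Model

A *nonoverlapping network* is a rooted tree whose leaves are distinct coordinates of $x$. Each internal node $u$, called a *unit*, computes
$$g_u=\sigma_u\Big(b_u+\sum_{v\text{ child of }u}a_v\,g_v\Big),\qquad a_v,b_u\in\mathbb R .$$
The target $f$ is the output of the root. The depth is the largest number of units on a path. The tree, weights, biases and activations are all unknown.

**Assumption 2.1 (Activations).** Each $\sigma_u$ is continuous and piecewise linear, with at most $m$ kinks and with slopes in $[1/N,N]$.

This covers the identity, and the leaky ReLU $t\mapsto\max(t,\alpha t)$ for $1/N\le\alpha<1$.

**Assumption 2.2 (Inputs).** The input has density proportional to $e^{-U}$, where $U$ is known, $\nabla U(0)=0$ and $N^{-1}I\preceq\nabla^2U\preceq NI$.

**Assumption 2.3 (Labels).** The examples $(x,y)$ are independent, with $\mathbb E[y\mid x]=f(x)$ and $\mathbb E y^4\le N$.

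### 2.2 Main Results

**Learning at fixed depth.**

**Theorem 2.4.** *Fix $D,m\ge1$. There are a constant $C(D,m)$ and an algorithm with the following property. Let $f$ be a nonoverlapping network of depth at most $D$, let $N\ge\max(n,1/\varepsilon)$, and suppose that Assumptions 2.1–2.3 hold. Using $N^{C(D,m)}$ examples, real arithmetic operations and evaluations of $U$, the algorithm outputs $\hat f$ such that $\|\hat f-f\|_2\le\varepsilon$ with probability at least $1-1/N$.*

We assume neither a lower bound on the weights nor that each unit is noticeably nonlinear. The algorithm accesses the data only through expectations of functions with polynomial second moments. After truncating these functions, it is an SQ algorithm with tolerance $N^{-O(1)}$.

**The exponent must grow with depth.** An SQ algorithm with tolerance $\tau$ submits functions $\varphi(x,y)\in[-1,1]$, and receives $\mathbb E\varphi$ up to an adversarial error $\tau$ [Kea98].

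**Theorem 2.5.** *Fix $\alpha\in(0,1)$ and $k\ge1$, and let $n=p^2$ for a large prime $p$. There is a family of nonoverlapping networks of depth at most $2k+3$, with leaky-ReLU hidden units of slope $\alpha$ and a linear output, for which the following holds. The inputs are $N(0,I_n)$, and the labels satisfy $\mathbb E[y\mid x]=f(x)$ and $\mathbb Ey^4=O(1)$. Any SQ algorithm with tolerance $\tau\ge2n^{-(k+1)/8}$ that reaches error $c_{k,\alpha}n^{-1/4}$ with probability $1/2$ on every member makes at least $\tau^2\,2^{n^{1/4}}/8$ queries.*

**Roadmap.** Section 3 shows how random examples simulate small interventions on the units learned so far. Section 4 proves the non-cancellation theorem. Section 5 uses it to remove one level of the tree per round, and proves Theorem 2.4. Section 6 proves Theorem 2.5.

## 3 Spines, Features and Probes

### 3.1 The input law

**Lemma 3.1.** *Let $\xi:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz.*

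*(a) The variable $\xi-\mathbb E\xi$ is sub-Gaussian with variance proxy $NL^2$. If $\xi(0)=0$, then $\|\xi\|_p\le C_pLN$.*

*(b) Suppose that $\xi$ is monotone in $x_i$ with slope at least $a$ in absolute value, and that the event $B$ does not depend on $x_i$. Then $\mathbb P(B,\ \xi\in I)\le\sqrt N\,|I|\,\mathbb P(B)/a$ for every interval $I$.*

*(c) If $\xi$ has no atoms, then for a universal constant $c>0$,*
$$\mathbb P(|\xi-b|\le t)\ge c\min\Big(1,\frac t{L\sqrt N}\Big)\min\{\mathbb P(\xi\le b),\mathbb P(\xi\ge b)\}.$$

*Proof.* By Caffarelli's contraction theorem [Caf00], a law with $\nabla^2U\succeq I/N$ is the image of $N(0,I)$ under a $\sqrt N$-Lipschitz map. Gaussian concentration and the bound $\mathbb E|x|^2\le N\,\mathbb E[x\cdot\nabla U]=Nn$ give (a).

For (b), the conditional density of $x_i$ given the other coordinates has the form $e^{-V}$ with $V''\le N$. It is therefore at most $\sqrt{N/2\pi}$.

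For (c), let $\Phi$ be the Gaussian distribution function. By symmetry, assume that $\mathbb P(\xi\le b)=\Phi(a)$ with $a\le0$. Gaussian isoperimetry gives $\mathbb P(\xi\le b+t)\ge\Phi(a+t/(L\sqrt N))$. Finally, $\Phi(a+r)-\Phi(a)\ge c\min(1,r)\Phi(a)$ for $r\ge0$. ∎

### 3.2 Features and models

The algorithm maintains a *feature system* $z=(z_c)$. This is a family of known piecewise-linear functions of $x$ that depend on disjoint sets of coordinates. Each $z_c$ vanishes at $0$ and is $M$-Lipschitz. Each has a *handle*: a coordinate $x_{i(c)}$ in which it increases with slope at least $1/M$. Our features are explicit small networks, so they can be evaluated, and inverted in the handle, in polynomial time. Initially $z_c=x_c$.

The analysis maintains a *model* $H(z)$, which the algorithm does not know. This is a tree whose leaves are distinct features. The leaf $c$ outputs $w_cz_c$, where $|w_c|\le M$, and we put $w_c=0$ for features that do not appear. A unit $t$ outputs $\sigma_t(s_t)$, where $s_t$ is the sum of the outputs of its children. Each *link* $\sigma_t$ is continuous and piecewise linear, with at most $m$ kinks and slopes in $[1/M,M]$. We write
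$$\operatorname{err}(H)=\|f-H(z)\|_2 .$$
The bounds $m$ and $M$ grow during the proof, but they remain $O(1)$ and $\mathrm{poly}$, respectively.

We write $c\in t$ if the leaf $c$ lies below $t$. A *bottom unit* has only leaves as children. The chain rule gives the spine factorization
$$\partial_cH=w_c\prod_{t\ni c}\sigma_t'(s_t),\tag{1}$$
and the product lies in $[1/\mathrm{poly},\mathrm{poly}]$.

The target is itself a model, with error zero. Indeed, delete the subtrees with zero weight, and multiply the output of each node by the product $A$ of the weights above it. Each activation becomes $t\mapsto A\sigma(b+t/A)$, which has the same slopes as $\sigma$. By (1) and Lemma 3.1(b), $\operatorname{Var}f\ge w_c^2/\mathrm{poly}$ for every $c$. Hence $|w_c|\le\mathrm{poly}$.

A bottom unit $u$ is *$\mu$-flat* if $\sigma_u(s_u)$ is within $\mu$, in $L^2$, of an affine function of $s_u$ with slope in $[1/M,M]$. We use three operations on models. None of them increases the depth of a node.

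- *Pruning* deletes a leaf $c$. Units left without children are constants, which are absorbed in the link of the parent. This adds at most $\mathrm{poly}\,|w_c|$ to the error.
- *Dissolving* replaces a $\mu$-flat unit by its affine approximation, and attaches its leaves to its parent. This adds at most $\mathrm{poly}\,\mu$.
- *Composing* merges a unit that is an only child with its parent. This does not change the function.

### 3.3 Probes

Let $\rho=1/(2MN^2)$. Consider a vector $v$, indexed by features, with at most three nonzero entries, each of size at most $2\rho$. Let $T_vx$ be the point obtained from $x$ by moving the handles so that $z(T_vx)=z(x)+v$. Let $q$ be a monomial of bounded degree, or a known function with $|q|\le1$. Define
$$\Pi_q(v)=\mathbb E[q(z)f(T_vx)],\qquad \Pi^H_q(v)=\mathbb E[q(z)H(z+v)].$$

**Lemma 3.2 (Probes).** *The quantity $\Pi_q(v)$ is the mean of a known function of $(x,y)$ whose second moment is at most $\mathrm{poly}$. Moreover, $|\Pi_q(v)-\Pi_q^H(v)|\le\mathrm{poly}\cdot\operatorname{err}(H)$.*

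*Proof.* The map $T_v$ is bi-Lipschitz, with inverse $T_{-v}$. A change of variables gives, for any $g$,
$$\mathbb E[q(z)g(T_vx)]=\mathbb E[q(z-v)R(x)g(x)],\qquad R=e^{U(x)-U(T_{-v}x)}\,|\det\nabla T_{-v}|.$$
The determinant is a product of at most three ratios of handle slopes, so it is at most $M^6$.

Each handle moves by at most $N^{-2}$. By convexity, the exponent is at most $N^{-2}\sum_i|\partial_iU(x)|$, where the sum is over at most three handles. Each $\partial_iU$ is centered and $N$-Lipschitz. By Lemma 3.1(a), all fixed moments of $R$ and of $q(z-v)$ are thus at most $\mathrm{poly}$. The estimator is $y\,q(z-v)R$, and both claims follow from Hölder's inequality. ∎

From now until Section 5.4, we fix a feature system that admits a model $H_0$ with $\operatorname{err}(H_0)\le\eta\ll1$. Every probe, and the probability of every known event that we use, is estimated to accuracy $\eta$ from fresh examples. There are $N^{O(1)}$ such estimates. By Chebyshev's inequality, polynomially many examples make all of them accurate with the required probability. We condition on this event.

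Let $\lambda_c$ be the estimate of $\big(\Pi_1(\sqrt\eta\,e_c)-\Pi_1(0)\big)/\sqrt\eta$.

**Lemma 3.3 (Mean gradients).** *If $\operatorname{err}(H)\le\omega$ and $\eta\le\omega\ll1$, then $|\lambda_c-\mathbb E\partial_cH|\le\mathrm{poly}\sqrt\omega$ for all $c$. Consequently:*

- *$|\lambda_c|$ and $|w_c|$ agree up to a factor $\mathrm{poly}$ and an additive error $\mathrm{poly}\sqrt\omega$;*
- *the leaves attached to a common unit satisfy $|\lambda_c-\beta w_c|\le\mathrm{poly}\sqrt\omega$, for a common $\beta\in[1/\mathrm{poly},\mathrm{poly}]$.*

*Proof.* With the other features fixed, $H$ has $O(1)$ kinks as a function of $z_c$. By Lemma 3.1(b), the interval $[z_c,z_c+t]$ contains one of them with probability at most $\mathrm{poly}\cdot t$. So the difference quotient of $\Pi_1^H$ with step $t$ is within $\mathrm{poly}\cdot t$ of $\mathbb E\partial_cH$.

Taking $t=\sqrt\eta$ and using Lemma 3.2 proves the bound for $H_0$. Taking $t=\sqrt\omega$ for both models gives $|\mathbb E\partial_cH-\mathbb E\partial_cH_0|\le\mathrm{poly}\sqrt\omega$. The consequences follow from (1). ∎

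## 4 Isolating a Coalescence

If $c$ and $c'$ are children of the same unit, then the model is almost invariant along the direction
$$d=\lambda_{c'}e_c-\lambda_ce_{c'}.$$
We test this invariance with statistics of bounded order. The difficulty is to prove that the test fails when it should.

### 4.1 An exact identity

Let $u$ be a bottom unit, with input $s$ and link $\sigma$. Let $\tilde u$ be a sibling of $u$ that is a bottom unit or a leaf, with input $\tilde s$ and link $\tilde\sigma$. For a leaf, $\tilde s$ is its output and $\tilde\sigma$ is the identity. Then
$$H=F\big(\sigma(s)+\tilde\sigma(\tilde s),\,z_{\rm rest}\big),\qquad \partial_1F\ge1/\mathrm{poly},$$
where $z_{\rm rest}$ collects the features outside $u$ and $\tilde u$.

Take $c\in u$ and $r\in\tilde u$ with nonzero weights. Take any $c'\notin u$, possibly $c'=r$, and put $S=\{c,c',r\}$. Define
$$P=\prod_{a,\tilde a}\big(\tilde a\,w_r\,\partial_c-a\,w_c\,\partial_r\big),\qquad L=\partial_dP,$$
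where $a$ and $\tilde a$ range over the slopes of $\sigma$ and $\tilde\sigma$. Suppose that $\sigma$ has a kink at $b$, where its slope jumps by $J$. Let $\ell\ge3$ be the order of $L$. The coefficient of $\partial_c^\ell$ in $L$ is
$$\pi=\lambda_{c'}\prod_{a,\tilde a}\tilde a\,w_r .$$
Finally, let
$$Q_0=\prod_{b'\neq b}\Big(\frac{s-b'}{1+|b'|}\Big)^{2\ell}\prod_{\tilde b}\Big(\frac{\tilde s-\tilde b}{1+|\tilde b|}\Big)^{2\ell},\qquad Q=(s-b)^{\ell-2}Q_0,$$
where $b'$ and $\tilde b$ range over the kinks of $\sigma$ and $\tilde\sigma$. Both are polynomials in the features.

**Lemma 4.1 (Isolation).** *Suppose that $F$ is smooth. As distributions in $z_S$, with the other features fixed,*
$$Q\cdot LH=(-1)^\ell(\ell-2)!\;\pi\,w_c^\ell\,J\cdot Q_0\,\partial_1F\cdot\delta(s-b).\tag{2}$$

*Proof.* Replace $\sigma$ and $\tilde\sigma$ by one affine piece each, with slopes $a$ and $\tilde a$. The resulting smooth function depends on $(z_c,z_r)$ only through $aw_cz_c+\tilde aw_rz_r$. It is annihilated by one factor of $P$, and hence by $L$.

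Write $H=\sum_I\mathbf 1_I(\tilde s)H_I$, where $I$ ranges over the pieces of $\tilde\sigma$, and $H_I$ uses the affine piece of $\tilde\sigma$ on $I$. By Leibniz' rule, $LH$ equals $\sum_I\mathbf 1_I(\tilde s)LH_I$ plus terms with a factor $\delta^{(j)}(\tilde s-\tilde b)$, $j<\ell$. Multiplication by $Q_0$ removes these terms.

Next, $H_I$ is a smooth function annihilated by $L$, plus the sum over all kinks $b'$ of $\sigma$ of
$$\mathbf 1\{s>b'\}\,(H_{I,b'}^+-H_{I,b'}^-).$$
Here $H^\pm_{I,b'}$ use the pieces of $\sigma$ on the two sides of $b'$, and both are annihilated by $L$. So $L$ maps this summand to a distribution supported on $\{s=b'\}$, of order less than $\ell$. If $b'\ne b$, it is removed by $Q_0$.

For $b'=b$, the summand equals $(s-b)_+A$, where $A$ is smooth and $A=J\,\partial_1F$ on $\{s=b\}$. Among $\partial_c,\partial_{c'},\partial_r$, only $\partial_c$ acts on $s$. Therefore
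$$L\big((s-b)_+A\big)=\pi w_c^\ell A\,\delta^{(\ell-2)}(s-b)+\sum_{j<\ell-2}A_j\,\delta^{(j)}(s-b),$$
with smooth $A_j$. There is no locally bounded term, because the support is a hyperplane. Multiplication by $(s-b)^{\ell-2}$ removes the sum, and turns $\delta^{(\ell-2)}$ into $(-1)^\ell(\ell-2)!\,\delta$. ∎

The right side of (2) is the term in which all $\ell$ spines coalesce at $u$. The ancestors enter it only through the positive factor $\partial_1F$. The coefficient $\pi$ is nonzero because no slope of $\tilde\sigma$ vanishes.

### 4.2 The pair test

Let $h$ and $m$ bound the depth and the number of kinks of $H_0$. Put $m_*=hm$ and $K=5m_*((m_*+1)^2+1)$. Fix a tolerance $\tau$ with $\eta\ll\tau\ll1$.

We say that a pair $\{c,c'\}$ *passes* if our estimates satisfy
$$|\Pi_q(v+\sqrt\tau\,d)-\Pi_q(v)|\le\tau$$
for every feature $r$, every monomial $q$ of degree at most $K$, and every $v\in(\tau\mathbb Z\cap[-\rho,\rho])^{\{c,c',r\}}$.

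**Lemma 4.2.** *(a) Two leaves attached to the same unit of $H_0$ pass.*

*(b) Suppose that $\{c,c'\}$ passes, and let $S=\{c,c',r\}$. For every model $H$, every monomial $q$ of degree at most $K$, and every $\psi\in C^2$ supported in $[-\rho,\rho]^S$,*
$$\Big|\int\partial_d\psi(v)\,\Pi^H_q(v)\,dv\Big|\le\mathrm{poly}\,\|\psi\|_{C^2}\big(\sqrt\tau+\operatorname{err}(H)\big).$$

*Proof.* (a) By Lemma 3.3, $|\lambda_{c'}w_c-\lambda_cw_{c'}|\le\mathrm{poly}\sqrt\eta$. So the shift changes $H_0$ by at most $\mathrm{poly}\sqrt\eta$ at every point, and Lemma 3.2 applies.

(b) The function $\Pi_q^{H_0}$ is $\mathrm{poly}$-Lipschitz. Hence $|\Pi_q^{H_0}(v+\sqrt\tau d)-\Pi_q^{H_0}(v)|\le\mathrm{poly}\cdot\tau$ on the whole cube. Integrate against $\psi/\sqrt\tau$, move the shift onto $\psi$, and expand $\psi$ to second order. This proves the bound for $H_0$. Lemma 3.2 transfers it to $H$. ∎

### 4.3 Non-cancellation

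**Theorem 4.3.** *Let $H$ be a model with at most $m_*$ kinks per link, and suppose that $\max(\tau,\operatorname{err}(H))\ll\mu\le1$. Let $u,\tilde u,c,r,c'$ be as in Section 4.1, with $|\lambda_c|,|\lambda_r|,|\lambda_{c'}|\ge\mu$. If $\{c,c'\}$ passes, then $u$ is $\mu$-flat.*

*Proof.* Suppose that $u$ is not $\mu$-flat. By Lemma 3.3, $|w_c|,|w_r|\ge\mu/\mathrm{poly}$. Choose scales
$$\max(\tau,\operatorname{err}(H))\ll\Delta_0\ll\Delta_1\ll\dots\ll\Delta_{m_*}\ll\nu\ll\mu .$$

**Step 1: Separating the kinks.** There are fewer than $m_*$ gaps between consecutive kinks of $\sigma$. So some range $[\Delta_j,\Delta_{j+1})$ contains none of their lengths. Group the kinks into clusters by joining the gaps shorter than $\Delta_j$. On the interval spanned by a cluster, replace the slope by the slope to the left of the cluster.

This changes $\sigma$ by at most $\mathrm{poly}\,\Delta_j$, uniformly. We may thus assume that the kinks are $\Delta_{j+1}$-separated, that $\operatorname{err}(H)\le\mathrm{poly}\,\Delta_j$, and that $u$ is not $(\mu/2)$-flat.

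**Step 2: Choosing a kink.** We claim that some kink $b$ satisfies
$$|J|\ge\nu,\qquad \mathbb P(s\le b)\ge\nu,\qquad\mathbb P(s\ge b)\ge\nu.\tag{3}$$
Write $\sigma$ as its affine piece at the median of $s$, plus one hinge $J\,(\pm(s-b))_+$ for each kink. The sign is chosen so that the hinge vanishes at the median. If a kink violates (3), its hinge has $L^2$ norm at most $\mathrm{poly}\,\nu^{1/4}$, by Hölder's inequality and Lemma 3.1(a). If all kinks did so, then $u$ would be $(\mu/2)$-flat.

Fix $b$ satisfying (3). By Markov's inequality, $|b|\le\mathrm{poly}/\nu$.

**Step 3: Upper bound.** Let $\chi$ be a product of smooth probability densities on $[-\rho,\rho]$. We take each of them at least $1$ on $[-\rho/2,\rho/2]$, with derivatives up to order $\ell+2$ bounded by $\mathrm{poly}$. Define
$$X=\mathbb E\int L_v\big[\chi(v)\,Q(z+v)\big]\,H(z+v)\,dv,\qquad v\in\mathbb R^S .$$
The degree of $Q$ is at most $5m_*\ell\le K$. Expand $Q(z+v)=\sum_qq(z)p_q(v)$ over monomials $q$. There are $\mathrm{poly}$ terms, and the polynomials $p_q$ have coefficients of size at most $\mathrm{poly}\,\nu^{-\ell}$. Apply Lemma 4.2(b) with $\psi=P(\chi p_q)$ and sum over $q$. This gives
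$$|X|\le\mathrm{poly}\,\nu^{-\ell}\,\Delta_j .\tag{4}$$

**Step 4: Lower bound.** Mollify $F$. This preserves the lower bound on $\partial_1F$, and changes $X$ arbitrarily little. Integration by parts and (2) then give
$$|X|\ge\frac{|\pi w_c^\ell J|}{\mathrm{poly}}\;\mathbb E\int\chi(v)\,Q_0(z+v)\,\delta\big(s(z)+w_cv_c-b\big)\,dv .$$
The integrand is nonnegative. Restrict it to the event $B=\{|s(z)-b|\le\rho|w_c|/2\}$, on which the integral over $v_c$ contributes a factor of at least $1/|w_c|$. By (3) and Lemma 3.1(c), $\mathbb P(B)\ge\nu\mu/\mathrm{poly}$.

It remains to bound $Q_0$ from below on $\{s=b\}$. By Step 1, the factors that come from $\sigma$ satisfy
$$\frac{|b-b'|}{1+|b'|}\ge\frac{\Delta_{j+1}}{2+|b|}.$$
For the other factors, fix the remaining entries of $v$, and note that $B$ does not depend on the handle of $r$. By Lemma 3.1(b) and Markov's inequality, the following holds with conditional probability at least $1/2$ given $B$: the value $\tilde s(z+v)$ is at distance at least $\mu/\mathrm{poly}$ from every kink $\tilde b$, and its size is at most $\mathrm{poly}/\mathbb P(B)$. In that case,
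$$\frac{|\tilde s-\tilde b|}{1+|\tilde b|}\ge\frac{\mu/\mathrm{poly}}{2+|\tilde s|}\ge\frac{\nu\mu^2}{\mathrm{poly}}.$$
Since $|\pi|\ge\mu^{\ell}/\mathrm{poly}$ and $\Delta_{j+1}\le\nu\le\mu$, we obtain $|X|\ge(\Delta_{j+1}/N)^{O(1)}$. This contradicts (4), because $\Delta_j\ll\Delta_{j+1}$. ∎

## 5 Learning by Peeling

Theorem 4.3 shows that the pair test separates the deepest nonlinear units. It says nothing about a unit whose siblings are all deep, and there the test may group unrelated features. We therefore merge a group only if we also observe a sharp kink in its weighted sum. Mixing unrelated features blurs any such kink.

### 5.1 One round

Suppose that $H_0$ has depth at most $h$, with $h\ge2$. Fix scales
$$\eta\ll\tau\ll\mu\ll\theta\ll\gamma=\gamma_0\ll\gamma_1\ll\dots\ll\gamma_{h-1}\ll\eta^+\le1/N.$$
A feature is *active* if $|\lambda_c|\ge\mu$. It is *heavy* if $|\lambda_c|\ge\gamma$, and *light* otherwise.

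**Step 1 (Classes).** Form the graph on the active features whose edges are the pairs that pass. A *class* is a connected component that is a clique, possibly a single feature. For a class $G$, let $c\in G$ maximize $|\lambda_c|$, and put
$$\hat s_G=\sum_{a\in G}\frac{\lambda_a}{\lambda_c}\,z_a .$$

**Step 2 (Kink search).** For $b\in\theta\mathbb Z$ with $|b|\le1/\theta$, let $W_b=\{|\hat s_G-b|\le\theta^2\}$. Call $b$ *populated* if the estimate of $\mathbb P(W_b)$ is at least $\theta^{17/8}$. For populated $b$, estimate the mean right and left slopes
$$A_b^\pm=\pm\,\theta^{-1}\,\mathbb E\big[f(T_{\pm\theta e_c}x)-f(x)\mid W_b\big],$$
using probes with $q=\mathbf 1_{W_b}$. Let $\kappa_b$ be the estimated ratio $A_b^+/A_b^-$. *Mark* $b$ if $|\kappa_b-1|\ge\theta^{1/4}$.

**Step 3 (Merging).** *Accept* $G$ if it has between $1$ and $2m$ marked points, all with $\kappa_b\in[1/(2M^2),2M^2]$. In that case, let $\hat\sigma_G$ be the continuous piecewise-linear function with $\hat\sigma_G(0)=0$ and leftmost slope $1$, whose slope is multiplied by $\kappa_b$ at each marked point. Replace the features of $G$ by the single feature
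$$z_G=\hat\sigma_G(\hat s_G),$$
with the handle of $c$. If $G$ is not accepted, keep its features, and let $\hat\sigma_G$ be the identity.

The slopes of $\hat\sigma_G$ lie between $(2M^2)^{-2m}$ and $(2M^2)^{2m}$. So the output is a feature system whose bound is $\mathrm{poly}$, independently of the scales.

**Proposition 5.1.** *The new feature system admits a model of depth at most $h-1$ and error at most $\eta^+$. Its bounds $m^+=O(1)$ and $M^+=\mathrm{poly}$ depend only on $h,m,M,N$.*

### 5.2 Analysis of the kink search

Let $H_1$ be obtained from $H_0$ by dissolving all $\mu$-flat units at depth $h$. Then $\operatorname{err}(H_1)\le\mathrm{poly}\,\mu$. Call a unit $u$ of $H_1$ *good* if it has depth $h$, contains a heavy feature, and its parent contains a heavy feature outside $u$.

**Lemma 5.2.** *(a) Suppose that an accepted class $G$ contains a heavy feature. Then some unit $t(G)$ of $H_1$ has exactly the same heavy features as $G$.*

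*(b) The active features of a good unit $u$ form a class $G$. Moreover,*
$$\|\sigma_u(s_u)-k_1\hat\sigma_G(\hat s_G)-k_0\|_2\le\gamma$$
*for some constants $k_0,k_1$ with $|k_1|\le\mathrm{poly}$.*

*Proof.* Let $G$ be a class with a heavy feature. Its leading feature $c$ is then heavy, so $|w_c|\ge\gamma/\mathrm{poly}$. Let $b$ be populated. By Lemma 3.2, our estimates of $A_b^\pm$ are within $\mathrm{poly}\,\mu/\theta^4\le\theta|w_c|$ of the same quantities for $H_1$. By (1), the latter have size at least $|w_c|/\mathrm{poly}$.

For a unit $t\ni c$, let $B_t$ be the event that $s_t$ is within $\mathrm{poly}\,\theta$ of a kink of $\sigma_t$. We choose this margin so that, outside $B_t$, moving $z_c$ by at most $\theta$ crosses no kink of $t$. We claim that
$$\mathbb P(B_t\mid W_b)\le\theta^{3/4}\quad\text{if $t$ and $G$ have different heavy features.}\tag{5}$$
There are two cases, and both use Lemma 3.1(b).

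- Suppose that a heavy feature $a$ lies in $t$ but not in $G$. Then $W_b$ does not depend on the handle of $a$, so $\mathbb P(B_t\mid W_b)\le\mathrm{poly}\,\theta/\gamma$.
- Suppose that a heavy feature $a$ lies in $G$ but not in $t$. Then $B_t$ does not depend on the handle of $a$, so $\mathbb P(B_t\cap W_b)\le\mathrm{poly}\,(\theta^2/\gamma)\,\mathbb P(B_t)$. Using the handle of $c$, we also have $\mathbb P(B_t)\le\mathrm{poly}\,\theta/\gamma$. Dividing by $\mathbb P(W_b)\ge\theta^{17/8}/2$ gives $\mathbb P(B_t\mid W_b)\le\mathrm{poly}\,\theta^{7/8}/\gamma^2$.

Since $\theta\ll\gamma$, this proves (5).

**Part (a).** Suppose that no such unit exists. Then (5) applies to every $t\ni c$. Outside the events $B_t$, the model is affine on the segment $z+[-\theta,\theta]e_c$, so its left and right slopes agree. Hence $|\kappa_b-1|\le\theta^{1/2}$. No point is marked, and $G$ is not accepted.

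**Part (b).** The unit $u$ is a bottom unit of $H_0$ that is not $\mu$-flat. In $H_0$, its siblings are leaves or bottom units, and one of them contains a heavy feature $r$. By Theorem 4.3, no active feature of $u$ passes with an active feature outside $u$. By Lemma 4.2(a), all pairs inside $u$ pass. So the active features of $u$ form a class $G$.

Lemma 3.3, applied to $H_0$, gives
$$\|s_u-w_c\hat s_G\|_2\le\mathrm{poly}\,(\mu+\sqrt\eta/\gamma)\le\mathrm{poly}\,\mu .$$
Put $g(\xi)=\sigma_u(w_c\xi)/w_c$. This function has at most $m$ kinks, and its slopes lie in $[1/M,M]$. Let $g_b^\pm=\pm(g(b\pm\theta)-g(b))/\theta$.

Every strict ancestor $t$ of $u$ contains $r\notin G$, so (5) applies to it. Outside the corresponding events $B_t$,
$$H_1(z\pm\theta e_c)-H_1(z)=\beta(z)\,\big(\sigma_u(s_u\pm w_c\theta)-\sigma_u(s_u)\big).$$
Here $\beta(z)\in[1/\mathrm{poly},\mathrm{poly}]$ is the product of the slopes of the ancestors, which is the same for both signs. On $W_b$, replacing $s_u$ by $w_cb$ changes $A_b^\pm$ by at most $\mathrm{poly}\,(\theta|w_c|+\mu/\theta^4)$. It follows that
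$$|\kappa_b-g_b^+/g_b^-|\le\theta^{1/2}\quad\text{for every populated }b.\tag{6}$$
The ratio $g_b^+/g_b^-$ differs from $1$ at no more than $2m$ grid points, and by (6) only these can be marked. So $G$ is accepted whenever some point is marked.

Let $I$ be the interval between the quantiles of $\hat s_G$ at levels $\theta^{1/16}$ and $1-\theta^{1/16}$. By Lemma 3.1(a) and (c), every grid point in $I$ is examined and populated. At such a point, the slope ratio of $\hat\sigma_G$ equals $g_b^+/g_b^-$ up to a factor $1\pm\mathrm{poly}\,\theta^{1/4}$. Both ratios are exactly $1$ at all but $2m$ of these points.

Since $g^+_b=g^-_{b+\theta}$, the ratios telescope. On the grid cells that meet $I$, the slopes of the linear interpolant of $g$ are therefore those of $k\hat\sigma_G$, up to a factor $1\pm\mathrm{poly}\,\theta^{1/4}$. Here $k$ is a single constant in $[1/\mathrm{poly},\mathrm{poly}]$.

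Match $g$ and $k\hat\sigma_G$ at the median $\xi_0$ of $\hat s_G$ by an additive constant. Their difference is at most $\mathrm{poly}\,(\theta+\theta^{1/4}|\xi-\xi_0|)$ on $I$, and at most $\mathrm{poly}\,|\xi-\xi_0|$ everywhere. By Hölder's inequality, its $L^2$ norm is at most $\mathrm{poly}\,\theta^{1/64}$. The claim follows with $k_1=kw_c$. ∎

### 5.3 Proof of Proposition 5.1

Call a class *extra* if it is accepted, contains a heavy feature, and is not the class of a good unit. Classes are disjoint. By Lemma 5.2, the subtrees rooted at the good units, and at the units $t(G)$ for extra classes $G$, are therefore pairwise disjoint.

**Step 1: Collapsing the extra subtrees.** Prune the light features in each subtree $t(G)$. The error is now at most $\mathrm{poly}\,\gamma_0$. All remaining features of this subtree lie in $G$, so they pass pairwise.

For $j=1,\dots,h-1$, apply the following operations in each such subtree. If it has a unit below $t(G)$, consider its deepest units.

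1. Dissolve those that are $\gamma_j$-flat.
2. Prune all features of the subtree with $|\lambda_a|<\gamma_j$.
3. Compose each of these units that is now an only child with its parent.

Before stage $j$, the error is at most $\mathrm{poly}\,\gamma_{j-1}\ll\gamma_j$, and each link has at most $m_*$ kinks. Let $u$ be a deepest unit that is not $\gamma_j$-flat. Its siblings are leaves or bottom units. By Theorem 4.3 with $c'=r$, the unit $u$ and a sibling cannot both contain a feature with $|\lambda_a|\ge\gamma_j$. So pruning either empties $u$ or makes it an only child. The height of the subtree drops by one, and the error stays below $\mathrm{poly}\,\gamma_j$.

In the resulting model $H_2$, each $t(G)$ is a bottom unit or has been removed. We have $\operatorname{err}(H_2)\le\omega:=\mathrm{poly}\,\gamma_{h-1}$.

**Step 2: Inserting the new features.** Let $G$ be an extra class whose unit $t=t(G)$ remains. Every feature $a\in G$ that is not a child of $t$ has $|\lambda_a|<\gamma_{h-1}$. By Lemma 3.3, applied to $H_2$,
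$$\|s_t-k\hat s_G\|_2\le\mathrm{poly}\sqrt\omega,\qquad k=\lambda_c/\beta\neq0,$$
where $c$ is the leading feature of $G$. Replace the children of $t$ by the single leaf $kz_G$, and replace its link by
$$\xi\mapsto\sigma_t\big(k\,\hat\sigma_G^{-1}(\xi/k)\big).$$
The new link has $O(1)$ kinks, and its slopes lie in $[1/\mathrm{poly},\mathrm{poly}]$.

Next, replace each good unit by its approximation from Lemma 5.2(b), absorbing $k_0$ in the link of the parent. If its class was accepted, this is the single leaf $k_1z_G$. Otherwise it is a linear combination of features that were kept, and we attach these to the parent.

Finally, prune all light features that lie outside the replaced parts. The model now uses only features of the new system, each at most once. The replaced subtrees are disjoint, so the errors add up to at most $\mathrm{poly}\sqrt\omega\le\eta^+$.

**Step 3: The depth drops.** Consider a unit of $H_1$ at depth $h$ that still remains. It is not good. It contained a heavy feature, since otherwise it would have been emptied. So its siblings contained no heavy feature, and they have been pruned. Composing each such unit with its parent gives a model of depth at most $h-1$. ∎

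### 5.4 Proof of Theorem 2.4

Start from $z=x$, for which $f$ is a model of depth at most $D$ and error zero. Run the round for $h=D,\dots,2$. The bounds $m$ and $M$ of each round can be computed in advance, and they do not depend on the scales. Choose the scales backwards, starting from a final error $\eta$ with $\eta\ll\theta\ll1/N$. There are boundedly many scales, so all are of size $N^{-O(1)}$.

By Proposition 5.1, the final feature system admits a model $\sigma(\sum_cw_cz_c)$ of error at most $\eta$. Estimate the $\lambda_c$ once more, and put $\xi=\sum_c\lambda_cz_c$. By Lemma 3.3, $f$ is within $\mathrm{poly}\sqrt\eta$ of $\sigma(\xi/\beta)$. This is a $\mathrm{poly}$-Lipschitz function of the known scalar $\xi$.

Partition $[-1/\theta,1/\theta]$ into intervals of length $\theta$. On each interval whose estimated probability is at least $\theta^3$, let $\hat f$ be the estimated conditional mean of $y$. The error on these intervals is at most $\mathrm{poly}\,(\theta+\sqrt\eta+\eta/\theta^3)$. Elsewhere let $\hat f=0$. That region has probability at most $\mathrm{poly}\,\theta$, so it contributes at most $\|f\|_4(\mathrm{poly}\,\theta)^{1/4}$. The total error is at most $1/N\le\varepsilon$.

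Each round uses $N^{O(1)}$ estimates of accuracy $N^{-O(1)}$, which gives the stated sample size and running time. ∎

## 6 A Lower Bound that Grows with Depth

Depth allows a chain of units to build a link whose nonlinearity is invisible at low order. We hide one such chain on an unknown subset of the inputs.

**Lemma 6.1.** *Let $Z\sim N(0,1)$. There is a bounded, nonconstant function $\Delta$ such that $\mathbb E[\Delta(Z)q(Z)]=0$ for every polynomial $q$ of degree at most $k$. Moreover, $s+\Delta(s)$ is an affine function of the output of a chain of at most $2k+2$ leaky-ReLU units.*

*Proof.* Let $\varrho(v)=\max\{(\alpha-1)v,(\alpha^{-1}-1)v\}$. Over the polynomials $q$ of degree less than $k$, minimize the convex, coercive function
$$\mathbb E\big[\mathbf 1\{|Z|\le1\}\,\varrho(Z^k-q(Z))\big].$$
The polynomial $s^k-q(s)$ has at most $k$ zeros, so this function is differentiable. At a minimizer,
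$$u(s)=\mathbf 1\{|s|\le1\}\,\varrho'(s^k-q(s))$$
is orthogonal to all polynomials of degree less than $k$. Let $\Delta$ be the centered antiderivative of $u$. Gaussian integration by parts gives the stated orthogonality.

The slope of $s+\Delta(s)$ is $1$ outside $[-1,1]$. Inside, it alternates between $\alpha$ and $1/\alpha$, with at most $k$ switches. Composing with a leaky ReLU, or with its reflection, multiplies the slope by $\alpha^{\mp1}$ beyond any chosen point. Two units per switch and one unit at each of $\pm1$ therefore suffice. ∎

*Proof of Theorem 2.5.* Identify the $n$ coordinates with $\mathbb F_p^2$. Let $\mathcal V$ be the family of graphs of the polynomials of degree at most $\sqrt p$, as in [NW94]. Then $|\mathcal V|\ge2^{n^{1/4}}$. Each member has size $p$, and two distinct members share at most $\sqrt p$ points.

For $V\in\mathcal V$, put $s_V=p^{-1/2}\sum_{i\in V}x_i$ and $\Delta_V=\Delta(s_V)$. Define
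$$f_V=p^{-1/2}\big(s_V+\Delta(s_V)\big)+p^{-1}\sum_{i\notin V}x_i=n^{-1/2}\sum_ix_i+p^{-1/2}\Delta_V .$$
By Lemma 6.1, this is a nonoverlapping network of depth at most $2k+3$. Let $B=\|\Delta\|_\infty$, and let the label be
$$y=n^{-1/2}\sum_ix_i+p^{-1/2}B\chi,\qquad\chi\in\{\pm1\},\quad\mathbb E[\chi\mid x]=\Delta_V/B .$$
For $V\ne V'$, the correlation of $s_V$ and $s_{V'}$ is at most $n^{-1/4}$. The Hermite expansion of $\Delta$ starts at degree $k+1$ or higher, so
$$|\mathbb E\Delta_V\Delta_{V'}|\le\kappa\|\Delta\|_2^2,\qquad\kappa=n^{-(k+1)/4}.$$

Any query can be written as $\varphi_0(x)+\chi\varphi_1(x)$, where $|\varphi_1|\le1$ and neither function depends on $V$. Consider the answer $\mathbb E\varphi_0$. It is valid for $V$ unless $|\mathbb E\varphi_1\Delta_V|>\tau B$. If this inequality holds for $T\ge1$ members, then for suitable signs,
$$T\tau B\le\Big\|\sum\pm\Delta_V\Big\|_2\le B\sqrt{T+T^2\kappa}.$$
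Since $\tau^2\ge2\kappa$, we get $T\le2/\tau^2$. After $q$ queries, these answers are thus valid for all but $2q/\tau^2$ members.

Distinct targets are at distance at least $n^{-1/4}\|\Delta\|_2$. With $c_{k,\alpha}=\|\Delta\|_2/3$, a hypothesis is accurate for at most one of them. For uniformly random $V$, the success probability is therefore at most $(1+2q/\tau^2)/|\mathcal V|$. This is less than $1/2$ unless $q\ge\tau^2|\mathcal V|/8$. ∎

## 7 Conclusions and Future Directions

Nonoverlapping leaky-ReLU networks of unknown architecture are learnable in polynomial time at every fixed depth. In the SQ model, the exponent must grow at least linearly with the depth. The algorithm rests on one identity, which extracts a single positive term from the coalescence expansion. This identity holds pointwise, which is why we need neither delocalized weights nor independent inputs.

Three questions remain open. First, our proof does not cover the plain ReLU, because the coefficient $\pi$ in (2) vanishes when the sibling has a flat piece. Second, it does not cover smooth activations, whose slopes take infinitely many values. Third, our exponent $C(D,m)$ is very large, and it grows much faster than the lower bound. The algorithm establishes polynomial-time learnability but is not practical, and the correct dependence on the depth is unknown.

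## References

[ATV21] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.

[BG17] A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML, 2017.

[Bru26] J. Bruna. The Multiscale Single-Index Model: a stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[CGKM22] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.

[CJM20] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[CKM21] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.

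[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[DLT+18] S. Du, J. Lee, Y. Tian, B. Póczos, A. Singh. Gradient descent learns one-hidden-layer CNN: don't be afraid of spurious local minima. ICML, 2018.

[DS84] P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 1984.

[DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[GMH92] M. Golea, M. Marchand, T. Hancock. On learning μ-perceptron networks with binary weights. NeurIPS, 1992.

[HGM94] T. Hancock, M. Golea, M. Marchand. Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning*, 1994.

[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv preprint, 2015.

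[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[Leo47] W. Leontief. Introduction to a theory of the internal structure of functional relationships. *Econometrica*, 1947.

[NW94] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.

[OS21] S. Oymak, M. Soltanolkotabi. Learning a deep convolutional neural network via tensor decomposition. *Information and Inference*, 2021.

[RK20] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

[RWL26] Y. Ren, Z. Wang, J. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

[Sch94] R. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 1994.

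[Szo09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT, 2009.

[UTF+20] S.-M. Udrescu, A. Tan, J. Feng, O. Neto, T. Wu, M. Tegmark. AI Feynman 2.0: Pareto-optimal symbolic regression exploiting graph modularity. NeurIPS, 2020.
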